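# Reading Part of a Batch to Maximize F1 Score

Claude

*Autonomous unpublished manuscript*

**Abstract.** The predictions that maximize expected F1 on a batch depend on the scores of all examples in the batch. This paper determines how much of that dependence can be removed. Suppose that each prediction may adaptively read a fraction $\varepsilon$ of the calibrated scores. We prove that, on large batches, no rule can guarantee more than $1/(2-\varepsilon)$ times the optimal expected F1, even if the scores are drawn independently from a known distribution. A randomized threshold rule that knows no distribution attains this fraction on every batch with enough expected positives. For base rate $b$ and batch sizes between $1/b$ and $1/b^2$, it therefore takes on the order of $1/b$ reads to approach half of the optimum, and a constant fraction of the whole batch to do better. When the score distributions are known, we show that one fixed threshold earns half of the optimum at every batch size. As a case study, we evaluate the bounds at the scale of rare Medline labels.

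**Keywords:** F1 score, thresholding, rare labels, query lower bounds, prophet inequalities

## 1 Introduction

A probabilistic classifier must convert its scores into decisions before it can be evaluated. For accuracy, each score can be converted on its own. For F1 it cannot. Lipton, Elkan and Naryanaswamy [9] show that the optimal threshold on calibrated scores is half of the optimal F1. From this they draw their *batch observation*: whether an example should be predicted positive depends on the other examples submitted with it.

A system that serves predictions one at a time, or divides a test set among machines, would like to weaken this dependence. Since the threshold is a single number, one might expect a small sample of the batch to be enough. In this paper, we show that for rare labels it is not, and we find the exact rate of exchange. If each prediction reads a fraction $\varepsilon$ of the batch, then the best fraction of the optimal expected F1 that can be guaranteed is asymptotically
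$$\frac{1}{2-\varepsilon}.$$
Reading one percent of the batch thus guarantees barely more than half of the optimum. A guarantee of ninety percent requires reading eight ninths of the batch.

The lower bound grows out of a second result of [9], that an uninformative classifier should predict every example positive. For a rare label, a single confident example overturns this advice, because the other predictions drown it. Each positive prediction must then either search for such an example or risk drowning it. The argument covers adaptive reads, shared randomness, and rules that know the score distribution. The matching rule reads one random sample and tosses a coin between two thresholds.

We also treat the endpoint at which nothing is read but the distributions are known. There, a corrected version of the threshold of [9] earns half of the optimum, with no error term.

## 2 Definitions of Metrics and Decision Rules

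A *batch* is a vector of scores $s\in[0,1]^n$. Given the batch, the true labels $t_i\in\{0,1\}$ are independent, with $P(t_i=1)=s_i$. Let $S$ be the set of examples predicted positive. Write $c=|S|$, $a=\sum_i t_i$ and $tp=\sum_{i\in S}t_i$. Then $F1=2tp/(a+c)$, which we take to be zero when $a=c=0$.

It is convenient to work with half of the expected F1. With $a_{-i}=a-t_i$, this is
$$V_s(S)=\sum_{i\in S}s_i\,\mathbb E\,\frac{1}{1+c+a_{-i}}.\tag{1}$$
Our benchmark is $V^*(s)=\max_S V_s(S)$, the value of a decision maker who sees all scores and no labels.

### 2.1 Basic Properties of Expected F1

Let $\mu=\sum_i s_i$ be the expected number of positives. When $\mu$ is large, $V_s$ is close to the ratio
$$R_s(S)=\frac{\sum_{i\in S}s_i}{\mu+|S|}.$$
Approximations of this kind are known [8, 12]. We include a proof of the form that we need.

**Lemma 1.** *If $A$ is a sum of independent Bernoulli variables and $c\ge1$, then*
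$$\frac1{1+c+\mathbb EA}\le \mathbb E\,\frac1{1+c+A}\le\frac1{c+\mathbb EA}.\tag{2}$$
*Consequently $(1-1/\mu)R_s(S)\le V_s(S)\le(1+1/\mu)R_s(S)$ whenever $\mu>0$.*

*Proof.* The left inequality is Jensen's. The middle term equals $\int_0^1z^c\,\mathbb Ez^A\,dz$, and the integrand is at most $e^{-(1-z)(c+\mathbb EA)}$. This gives the right inequality. For the last claim, substitute (2) into (1) and use $\mu-1\le\mathbb Ea_{-i}\le\mu$. ∎

### 2.2 Local Decision Rules

A *$q$-local rule* $D$, for $0\le q\le n-1$, first draws a random string $\omega$ independently of the batch. All examples share $\omega$. The prediction for example $i$ is made by a procedure that is given $i$, $s_i$ and $\omega$, and that reads at most $q$ other scores. Each position read may depend on the values read so far. Computation is unlimited, and the rule may be designed with knowledge of $n$, the base rate, or a distribution over batches.

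A fixed threshold is $0$-local. A threshold estimated from $q$ sampled scores is $q$-local, as is any method that processes sub-batches of size $q+1$ separately.

Let $V_s(D)$ be the average of (1) over $\omega$. The best guarantee for batches with mean score at least $b$ is
$$\rho(n,q,b)=\sup_{D\ q\text{-local}}\ \ \inf_{s:\ \mu\ge nb}\ \frac{V_s(D)}{V^*(s)}.$$

## 3 Prior Work

Lewis [8] shows that the optimal prediction consists of the highest scoring examples, and notes that the cutoff depends on the batch. Ye et al. [13] compute this prediction in quadratic time. The population threshold is identified in [14] and [9]. The latter paper illustrates the batch observation with an example, but does not bound the cost of ignoring all or part of the batch.

For a fixed distribution, the best fixed threshold and the batch optimum become equivalent as $n$ grows [13]. Ye et al. also observe an empirical advantage for the batch optimum on rare classes. Dembczyński et al. [3] give rates for the equivalence. Kotłowski et al. [6] give an online rule whose regret against the batch optimum is $O(n^{-1/2})$ on i.i.d. data. However, these guarantees are additive. When $n\ll1/b^2$, an error of $n^{-1/2}$ exceeds the entire F1 of an uninformative classifier, which is about $2b$. Our guarantees are multiplicative, and they are tight in this range.

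Our model is that of local computation algorithms [10]. Hiding one valuable item is a standard source of query lower bounds, used for the knapsack problem in [1]. Balancing a long shot against a safe option is the standard extremal example for prophet inequalities [7]. Our lower bound uses both ideas. We know of no earlier bound that relates F1 to the number of scores read.

The result closest to Theorem 4 is due to Goyal et al. [4]. They prove a tight factor of $1/2$ for sequential assortment selection, whose objective has the form of $R_s$ with $\mu$ replaced by a known constant. In F1 the corresponding term is $a$, which is random, unobserved, and correlated with the numerator. Their theorem therefore does not cover expected F1 on a finite batch. Our choice of threshold, and the division of each score into a threshold and a surplus, follow Samuel-Cahn [11].

## 4 Optimal Local Rules for F1 Maximization

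In this section, we bound the performance of every local rule and then give a rule that meets the bound. Write $\varepsilon=(q+1)/n$ for the fraction of the batch that one prediction sees.

Fix $0<b<1$. Let $u$ be the uninformative batch, in which every score is $b$. Let $u^j$ be the same batch with score $j$ raised to $1$. With $A\sim\mathrm{Bin}(n-1,b)$, define
$$w(d)=\mathbb E\,\frac1{2+d+A},\qquad w=w(0).$$
Predicting everything on $u$, and only example $j$ on $u^j$, shows by (2) that
$$V^*(u)\ge b\Big(1-b-\frac1n\Big),\qquad V^*(u^j)\ge w\ge\frac1{2+nb}.\tag{3}$$
The first lemma says that success on $u$ is paid for on the batches $u^j$.

**Lemma 2.** *Let $D$ be $q$-local and let $x=V_u(D)/b$. Then $0\le x\le1$ and*
$$\frac1n\sum_{j=1}^nV_{u^j}(D)\le b+w\Big[1-(1-\varepsilon)x+\frac1{4nb}\Big].$$

*Proof.* The claims are preserved by averaging over $\omega$, so fix $\omega$. Suppose that $c$ examples are predicted positive on $u$. By (1), $x=\mathbb E[c/(1+c+A)]$, which lies in $[0,1]$.

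Let $d_j$ count the examples $i\ne j$ that are predicted positive on $u$ without reading position $j$. Each of the $c$ examples is counted for at least $n-1-q$ values of $j$. Hence $0\le d_j\le c$, and the average of the $d_j$ is at least $(1-\varepsilon)c$.

On $u^j$ these $d_j$ examples see exactly what they saw on $u$, so they remain positive. In (1), example $j$ then contributes at most $w(d_j)$, and all other examples together contribute at most $b$. The function $w(\cdot)$ is convex and decreasing. Bounding it by its chord on $[0,c]$ gives
$$\frac1n\sum_jw(d_j)\le\varepsilon w+(1-\varepsilon)w(c).\tag{4}$$

It remains to relate $w(c)$ to $x$. A decreasing function and a nondecreasing function of $A$ have nonpositive covariance, so
$$w(c)=\mathbb E\Big[\frac1{2+A}\cdot\frac{2+A}{2+A+c}\Big]\le w\,\mathbb E\,\frac{2+A}{2+A+c}.$$
Since $(1+A+c)^2\ge4c(1+A)$,
$$\mathbb E\,\frac{2+A}{2+A+c}=1-x+\mathbb E\,\frac{c}{(1+A+c)(2+A+c)}\le1-x+\mathbb E\,\frac1{4(1+A)}.$$
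Finally $\mathbb E[1/(1+A)]=(1-(1-b)^n)/(nb)\le1/(nb)$. Substituting into (4) completes the proof. ∎

**Theorem 1.** *(a) For all $n$, $q$ and $b$,*
$$\rho(n,q,b)\le\frac{1+\eta}{2-\varepsilon},\qquad\text{where }\ \eta=nb^2+\frac1{4nb}+3b+\frac1n.$$

*(b) Fix $\varepsilon_0<1$. For all large $n$ and all $q$ with $\varepsilon\le\varepsilon_0$, there is a distribution on two score values such that, when the scores are drawn independently from it, every $q$-local rule satisfies*
$$\mathbb E\,V_s(D)\le\Big(\frac1{2-\varepsilon}+O(n^{-1/3})\Big)\,\mathbb E\,V^*(s).$$
*The implied constant depends only on $\varepsilon_0$.*

Note that the rule in part (b) may know the distribution exactly, so no amount of training data removes the loss. Nor does the loss come from a shortage of positives. The batches used in the proof contain about $n^{1/3}$ of them.

*Proof.* (a) Suppose that $D$ earns a fraction $\rho\le1$ of the optimum on $u$ and on every $u^j$. By (3), $x\ge\rho-b-1/n$ and $b/w\le2b+nb^2$. The left side of Lemma 2 is at least $\rho w$. Dividing by $w$ gives
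$$\rho\le 2b+nb^2+1-(1-\varepsilon)x+\frac1{4nb}\le1+\eta-(1-\varepsilon)\rho.\tag{5}$$

(b) Take $b=n^{-2/3}$, and define $\lambda$ by $(1-\varepsilon)\lambda w=b$. By (3), $\lambda=O(n^{-1/3})$. Let each score be $1$ with probability $\lambda/n$ and $b$ otherwise. The number $K$ of ones satisfies
$$P(K\ge1)\le\lambda,\qquad P(K=1)\ge\lambda(1-\lambda),\qquad \mathbb E[K;K\ge2]\le\mathbb E[K(K-1)]\le\lambda^2.$$
If $K=0$ the batch is $u$. If $K=1$ it is a uniformly random $u^j$. For any $K$, each $a_{-i}$ stochastically dominates $A$, so (1) gives $V^*(s)\le b+Kw$. Applying Lemma 2, whose bracket is nonnegative,
$$\mathbb E\,V_s(D)\le bx+\lambda b+\lambda w\Big[1-(1-\varepsilon)x+\frac1{4nb}\Big]+\lambda^2w\le\lambda w\Big[1+2\lambda+\frac1{4nb}\Big].$$
The terms in $x$ cancel by the choice of $\lambda$. On the other hand, (3) gives
$$\mathbb E\,V^*(s)\ge(1-\lambda)\Big(1-b-\frac1n\Big)(b+\lambda w),$$
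and $b+\lambda w=(2-\varepsilon)\lambda w$. Dividing the two bounds gives the claim. ∎

### 4.1 Attaining the Bound with a Sampled Threshold

A random sample represents the bulk of a batch well, but not its few highest scores. The following rule extrapolates from the bulk, counts the highest sampled scores only at face value, and hedges against those that it has missed. Examples are ranked by decreasing score, with ties broken by index. Let $p=q/n$ with $q\ge1$, and let $0<\delta\le1/10$ be a parameter.

**Algorithm.** Use $\omega$ to choose a uniformly random set $O$ of $q$ positions. Let $z_1\ge\dots\ge z_q$ be their scores in rank order. Put $\hat M=\sum_jz_j$ and $r=\lfloor\delta\hat M\rfloor+1$, so that $r\le q$. Let $\hat\jmath$ maximize
$$Q(j)=\frac{p\,(z_1+\dots+z_r)+(z_{r+1}+\dots+z_j)}{\hat M+j}\qquad\text{over }r\le j\le q.$$
Toss one shared coin. With probability $1/(2-p)$ the cutoff is the $\hat\jmath$-th sampled example, and otherwise it is the $r$-th. Predict positive every example of the batch that is ranked at or above the cutoff.

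Each example can compare itself with the cutoff after reading $O$, so the rule is $q$-local.

**Theorem 2.** *On every batch with $p\mu\ge\delta^{-4}$, this rule satisfies*
$$V_s(D)\ge\Big(\frac1{2-p}-14\delta\Big)V^*(s).$$

*Proof.* Number the examples by rank. Write $T(k)=s_1+\dots+s_k$ and $R(k)=T(k)/(\mu+k)$. Then $R^*=\max_kR(k)$ is the maximum of $R_s$ over all sets. Since the scores are sorted, $T(k)/k$ is nonincreasing. Let $k_1<\dots<k_q$ be the ranks in $O$, let $N(k)=|O\cap\{1,\dots,k\}|$, and let $M=p\mu$.

*A good event.* Put $l_0=\lceil\delta\mu/2\rceil$. Call the sample good if
$$|\hat M-M|\le\delta M\qquad\text{and}\qquad|N(k)-pk|\le\delta pk\ \text{ for all }l_0\le k\le n.$$
The indicators of membership in $O$ are negatively correlated, so $\operatorname{Var}\hat M\le M$ and $\operatorname{Var}N(l_0)\le pl_0$. By Chebyshev's inequality, the first condition fails with probability at most $1/(\delta^2M)\le\delta$. The indicators are also exchangeable, so $N(k)/k$ is a reverse martingale. By Doob's maximal inequality, the second condition fails with probability at most $1/(\delta^2pl_0)\le2\delta$. Thus the sample is good with probability at least $1-3\delta$. Assume that it is good until the last step.

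We have $(1-\delta)\delta M\le r\le(1+2\delta)\delta M$. Also $N(l_0)\le(1+\delta)(\delta M/2+1)<r$, so the rank $h=k_r$ exceeds $l_0$. Since $N(h)=r$, it follows that
$$(1-2\delta)\delta\mu\le h\le g,\qquad\text{where }g=\lfloor(1+4\delta)\delta\mu\rfloor\le2\delta\mu.\tag{6}$$
The number $g$ does not depend on the sample.

*The cutoff at $r$.* Let $Z=T(g)/\mu$, and note that $Z\le(1+2\delta)R^*$. By (6), $T(h)\ge(h/g)T(g)\ge(1-6\delta)T(g)$. Therefore
$$R(h)\ge\frac{1-6\delta}{1+2\delta}\,Z\ge(1-8\delta)Z\ge Z-10\delta R^*.\tag{7}$$

*What $Q$ estimates.* Let $y_i=\min(s_i,s_{l_0})$. For $k\ge l_0$, the sequence $y_i\mathbf 1[i\le k]$ is a nonnegative combination of indicators of prefixes $\{1,\dots,l\}$ with $l\ge l_0$. Goodness therefore gives
$$\Big|\frac1p\sum_{i\in O,\ i\le k}y_i-\sum_{i\le k}y_i\Big|\le\delta T(k).$$
Apply this at $k=k_j$ and at $k=h$, and subtract. Since $y_i=s_i$ for $i>h$, the quantity $(z_{r+1}+\dots+z_j)/p$ is within $2\delta T(k_j)$ of $T(k_j)-T(h)$.

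Next, $z_1+\dots+z_r=T(h)-W$, where $W=\sum_{i\le h,\ i\notin O}s_i$ is the mass missed at the top. The numerator of $Q(j)$, divided by $p$, is thus within $2\delta T(k_j)$ of $T(k_j)-W$. The denominator, divided by $p$, is within a factor $1\pm\delta$ of $\mu+k_j$. Since $0\le W\le T(k_j)$,
$$\Big|Q(j)-\Big(R(k_j)-\frac W{\mu+k_j}\Big)\Big|\le\frac{3\delta}{1-\delta}R^*\le4\delta R^*\qquad(r\le j\le q).\tag{8}$$

*The cutoff at $\hat\jmath$.* Some $j\ge r$ has $R(k_j)\ge(1-2\delta)R^*$. To see this, let $R(k^*)=R^*$. If $k^*\le h$, take $j=r$, for which $R(h)\ge R^*\mu/(\mu+h)$. Otherwise take $j=N(k^*)$. Then $h\le k_j\le k^*$ and $N(k_j)=N(k^*)$, so goodness gives $k_j\ge(1-2\delta)k^*$. Moreover $R(k_j)\ge(k_j/k^*)R^*$.

Now use $Q(\hat\jmath)\ge Q(j)$ and apply (8) twice. With $W'=\sum_{i\le g,\ i\notin O}s_i\ge W$, this gives
$$R(k_{\hat\jmath})\ge R^*-\frac{W'}\mu-10\delta R^*.\tag{9}$$

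*The mixture.* By (7) and (9), on a good sample,
$$\frac{R(k_{\hat\jmath})+(1-p)R(h)}{2-p}\ \ge\ \frac{R^*+(1-p)Z-W'/\mu}{2-p}-10\delta R^*.$$
On any sample, the left side is nonnegative and the right side is at most $R^*$. Bad samples therefore cost at most $3\delta R^*$ in expectation. Because $g$ is fixed, $\mathbb EW'/\mu=(1-p)Z$. So the expected mass missed by one cutoff cancels the value earned by the other, and the expected value of $R_s$ under the rule is at least $(1/(2-p)-13\delta)R^*$. By Lemma 1, passing from $R_s$ to $V_s$ lowers the fraction by at most $2/\mu\le\delta$. ∎

### 4.2 Consequences for Classifier Design

Theorem 2 requires the number of reads to be large compared with $1/b$. For rules that must work on every batch, this requirement is necessary.

**Theorem 3.** *If $b\to0$, $nb\to\infty$ and $qb\to0$, then $\rho(n,q,b)\to0$.*

*Proof.* Fix an integer $\ell$ and let $\sigma_k=b^{k/(\ell+1)}$ for $1\le k\le\ell$, so that $1\gg\sigma_1\gg\dots\gg\sigma_\ell\gg b$. For $1\le j\le\ell$, a random batch of *type $j$* has independent scores. Each score equals $\sigma_k$ with probability $b$ for each $k=j,\dots,\ell$, and equals $b$ otherwise.

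Fix a rule and its string $\omega$. For each position $i$, consider the run of its procedure in which $s_i=\sigma_k$ and every read returns $b$. Let $\phi_k$ be the fraction of positions at which this run predicts positive. In a random batch, an example with score $\sigma_k$ departs from this run with probability at most $q\ell b$. The expected number of such examples, over all $k$, is at most $n\ell b\cdot q\ell b=o(nb)$.

By the inequalities of Markov and Chebyshev, the following holds with probability $1-o(1)$, uniformly in $\omega$. For each $k\ge j$ there are $(1+o(1))nb$ examples with score $\sigma_k$, and $(\phi_k+o(1))nb$ of them are predicted positive. In that case $\mu=(1+o(1))nb$, and predicting exactly the examples with score $\sigma_j$ gives $R_s=(1/2+o(1))\sigma_j$. Examples with smaller scores contribute only $o(\sigma_j)$ to $R_s(S)$, for any $S$. By Lemma 1, the rule earns at most a fraction
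$$\frac{2\phi_j}{1+\phi_j+\dots+\phi_\ell}+o(1)$$
of the optimum.

Since $\phi/(B+\phi)\le\ln(B+\phi)-\ln B$ for $B>0$, these fractions sum over $j$ to at most $2\ln(1+\ell)+o(1)$. Average over $\omega$, a uniformly random type, and the batch. It follows that on some batch the rule earns at most a fraction $2\ln(1+\ell)/\ell+o(1)$. All scores are at least $b$, and $\ell$ is arbitrary. ∎

**Corollary 1.** *Suppose that $nb\to\infty$, $nb^2\to0$ and $q/n\to\varepsilon\in[0,1]$. Then*
$$\rho(n,q,b)\to\begin{cases}0&\text{if }qb\to0,\\[2pt] \dfrac1{2-\varepsilon}&\text{if }qb\to\infty.\end{cases}$$

*Proof.* The hypotheses give $b\to0$ and $\eta\to0$. The first case is Theorem 3. The second follows from Theorem 1(a) and from Theorem 2 with $\delta=(qb)^{-1/4}$. ∎

Two consequences are worth naming. The first is a **plateau**. Throughout the range $1/b\ll q\ll n$, additional reads do not improve the limiting guarantee of $1/2$.

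The second is a **penalty for predicting all positive**. Suppose that a local rule predicts every example of the uninformative batch positive, which is optimal for that batch [9]. Then $x\ge1-b-1/n$. The first inequality in (5) shows that on some $u^j$ the rule earns at most a fraction $\varepsilon+\eta$ of the optimum. This applies to estimating the threshold of [9] from a sample, and to optimizing each sub-batch separately. For small $\varepsilon$, these natural methods guarantee almost nothing, although $1/2$ is available.

## 5 Multilabel Setting

With $m$ labels, the scores form an $n\times m$ matrix. We assume that, given the matrix, the labels in each column follow the model of Section 2. A $q$-local rule may now read $q$ entire rows for each prediction. Expected macro F1 is the average of the expected F1 scores of the columns, and its optimum is the average of their optima.

**Corollary 2.** *For every $m$, the bound of Theorem 1(b) holds for macro F1. The guarantee of Theorem 2 holds for macro F1 whenever every column has mean score at least $\delta^{-4}/q$.*

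*Proof.* For the first claim, draw all entries independently from the distribution in Theorem 1(b). Fix one column. The other columns are independent of it and can be included in $\omega$, so the rule restricted to this column is $q$-local. Apply the theorem and average over columns. For the second claim, run the algorithm on each column, using the same sampled rows. ∎

For one label, the loss in Theorem 1(b) involves an unlikely event, the presence of a confident example. With sufficiently many labels, this event is routine. By the law of large numbers, a fraction of about $\lambda$ of the labels in a typical matrix have such an example. These labels supply a share of about $1/(2-\varepsilon)$ of the optimal macro F1.

## 6 Case Study

This section evaluates the lower bound at a realistic scale. The numbers are calculations, not experimental results.

In tagging Medline articles, Lipton et al. [9] find nearly uninformative classifiers for three rare terms, among them "Platypus". The reported maximum F1 scores lie between $1.5\cdot10^{-4}$ and $8.6\cdot10^{-4}$. Accordingly, take $b=10^{-4}$ and a batch of $n=10^6$ articles.

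On the uninformative batch, predicting every article positive gives an expected F1 of about $0.0002$. If one article is recognized with certainty, predicting that article alone gives at least $2/102$, which is about a hundred times as much. Here $\eta<0.013$, and we obtain the following upper bounds on the fraction of the optimum that a rule can guarantee.

| Articles seen per prediction | Any rule | Rules that predict all positive on $u$ |
|---:|:---:|:---:|
| 10,000 | 0.510 | 0.023 |
| 100,000 | 0.534 | 0.113 |
| 500,000 | 0.676 | 0.513 |
| 900,000 | 0.921 | 0.913 |

In particular, ten machines that split the batch equally and do not communicate cannot guarantee 54 percent of the optimum. The constants in Theorem 2 are not optimized, and that theorem needs more expected positives than this batch contains.

## 7 A Prophet Inequality

Theorem 3 concerns rules that do not know where the scores come from. If the distributions are known, half of the optimum is available without any reads, at every batch size and base rate.

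**Theorem 4.** *Let $s_1,\dots,s_n$ be independent, with arbitrary distributions on $[0,1]$. Let $v=\mathbb E[1/(2+a)]$, where the expectation is over both scores and labels. Let $\tau$ be the unique solution of*
$$\tau=v\sum_i\mathbb E(s_i-\tau)_+.\tag{10}$$
*Then predicting positive exactly when $s_i\ge\tau$ gives expected F1 at least $2\tau$. No rule, even one that reads the whole batch, has expected F1 above $4\tau$.*

The factor of two is tight, by Theorem 1(b) with $q=0$. The population threshold of [9, 14] solves (10) with $1/v$ replaced by $\mathbb Ea$ (see [2]). By (2), $1/v$ lies between $\mathbb Ea+1$ and $\mathbb Ea+2$, so the correction adds between one and two positives to the batch.

Some correction is needed. Let $n=1$, and let the score be $1$ with probability $2\sigma^2$ and $\sigma<1/4$ otherwise. The population threshold is at least $2\sigma/(1+4\sigma)>\sigma$. It therefore earns an expected F1 of $2\sigma^2$, while always predicting positive earns at least $\sigma$.

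*Proof.* The claim is trivial if all scores are almost surely zero, so assume $0<\tau<1$. Write $e_i=\mathbb E(s_i-\tau)_+$. We show that the threshold has $\mathbb EV_s\ge\tau$ and that $\mathbb EV^*(s)\le2\tau$.

*An inequality for the number of positives.* For every constant $c\ge0$,
$$\mathbb E\,\frac1{2+a+c}\ge v\,\mathbb E\,\frac{1+a}{1+a+c}.\tag{11}$$
To prove this, let $\pi_k=P(a=k)$ and $\tilde\pi_k=\pi_{k-1}/((k+1)v)$, with $\pi_{-1}=0$. Both are probability distributions. With $f(k)=(1+k)/(1+k+c)$, inequality (11) reads $\sum_k\tilde\pi_kf(k)\ge\sum_k\pi_kf(k)$.

The generating polynomial of $a$ has only real roots. Newton's inequalities [5] therefore give $k\pi_k^2\ge(k+1)\pi_{k-1}\pi_{k+1}$. So $\pi_{k-1}/(k\pi_k)$ is nondecreasing in $k\ge1$ on the support of $\pi$, which is an interval. The likelihood ratio $\tilde\pi_k/\pi_k$ is then also nondecreasing. It is zero at the bottom of that interval and infinite just above the top. Hence $\tilde\pi$ stochastically dominates $\pi$, and (11) follows because $f$ is nondecreasing.

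*The value of the threshold.* Let $h_i=\mathbf 1[s_i\ge\tau]$, $c=\sum_ih_i$ and $c_{-i}=c-h_i$. By independence, the value of the threshold is
$$\sum_i(\tau\,\mathbb Eh_i+e_i)\,w_i,\qquad w_i=\mathbb E\,\frac1{2+a_{-i}+c_{-i}}=\int_0^1z\prod_{j\ne i}\mathbb Ez^{t_j+h_j}\,dz.$$
We have $\mathbb Ez^{t_j+h_j}-\mathbb Ez^{t_j}\,\mathbb Ez^{h_j}=(1-z)^2\operatorname{Cov}(s_j,h_j)\ge0$. So $w_i$ can only decrease if the labels are replaced by a copy independent of the predictions. Let $a'$ be the sum of the copied labels, and let $X=\mathbb E[c/(1+a'+c)]$. Then
$$\sum_i(\mathbb Eh_i)\,w_i\ge\mathbb E\sum_i\frac{h_i}{1+a'_{-i}+c}\ge X,\qquad w_i\ge\mathbb E\,\frac1{2+a'+c}\ge v(1-X),$$
where the last step is (11), conditioned on $c$. The value is at least $\tau X+(1-X)v\sum_ie_i=\tau$.

*Reducing the optimum to three scores.* Independently round each $s_i$ to one of its two neighbors in $\{0,\tau,1\}$, preserving its conditional mean. Call the result $\tilde s_i$, and draw $t_i$ with probability $\tilde s_i$. The joint law of scores and labels is unchanged. Given $\tilde s$, the labels are independent of $s$, so $\mathbb EV^*(s)\le\mathbb EV^*(\tilde s)$. Let $K$ be the number of ones in $\tilde s$, and let $p_i=P(\tilde s_i=1)=e_i/(1-\tau)$.

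Condition on $\tilde s$. Some optimal set contains all the ones, none of the zeros, and some number $j$ of examples with score $\tau$. If $K=0$, its value is at most $\tau$ by (1). Otherwise put $y=\mathbb E[1/(K+a)\mid\tilde s]$. By (1), the bound $1+a_{-i}\ge a$, and the concavity of $y\mapsto y/(1+jy)$, its value is at most
$$(K+\tau j)\,\mathbb E\Big[\frac1{K+a+j}\,\Big|\,\tilde s\Big]\le\frac{Ky+\tau jy}{1+jy}\le\max(Ky,\tau).$$
Let $J=\tau/(1-\tau)$. By Jensen's inequality,
$$\mathbb EV^*(s)\le\tau+\mathbb E\Big(\frac K{K+a}-\tau\Big)_+=\tau+(1-\tau)\,\mathbb E\,\frac{(K-Ja)_+}{K+a},\tag{12}$$
where the fractions are zero when $K=0$. Equation (10) says that $J=v\kappa$, with $\kappa=\sum_ip_i$. It remains to bound the last expectation in (12) by $v\kappa$.

*Bounding the surplus.* Divide the last fraction in (12) equally among the $K$ ones. Its expectation becomes $\sum_ip_i\,\mathbb EY_i$, where
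$$Y_i=\frac{\big(1-J(1+A)/(1+K')\big)_+}{2+K'+A},$$
and $K'$ and $A$ count the ones and the positives among examples other than $i$. We show that $\mathbb EY_i\le v$. With $b_i=\mathbb Et_i$, we have $v=\mathbb EU$ for
$$U=\frac1{2+A}-\frac{b_i}{(2+A)(3+A)}.$$
When $K'\ge1$, we have $Y_i\le1/(3+A)\le U$. So suppose that $K'=0$ has positive probability, and let $\mathbb E_0$ denote expectation given this event. It suffices to show $\mathbb E_0Y_i\le\mathbb E_0U$, which is
$$\mathbb E_0\,\frac{\min(1,J(1+A))}{2+A}\ge b_i\,\mathbb E_0\,\frac1{(2+A)(3+A)}.\tag{13}$$

Given $K'=0$, the variable $A$ is still a sum of independent Bernoulli variables. Call its conditional mean $\nu$. Then $\mathbb Ea\le b_i+\nu+\kappa-p_i$, and Jensen's inequality gives
$$J=v\kappa\ge\frac{\kappa}{2+b_i+\nu+\kappa-p_i}\ge\frac{p_i}{2+b_i+\nu}.$$
Also $b_i\le p_i+\tau(1-p_i)$, which rearranges to $p_i\ge b_i(1+J)-J$. Together these give $J\ge b_i/(3+\nu)$. The left side of (13) is therefore at least
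$$\frac{b_i}{3+\nu}\,\mathbb E_0\,\frac{\min(2,1+A)}{2+A}.$$

For any nonincreasing function $\psi$,
$$\mathbb E_0[A\psi(A)]=\sum_{j\ne i}(\mathbb E_0t_j)\,\mathbb E_0\psi(1+A-t_j)\ge\nu\,\mathbb E_0\psi(1+A).$$
Taking $\psi(k)=1/((1+k)(2+k))$ shows that the right side of (13) is at most
$$\frac{b_i}{3+\nu}\,\mathbb E_0\Big[\frac1{2+A}\Big(\frac3{3+A}+\frac A{1+A}\Big)\Big].$$
The sum in parentheses equals $1$ when $A=0$ and is always less than $2$. It is thus at most $\min(2,1+A)$, which proves (13). By (12), $\mathbb EV^*(s)\le\tau+(1-\tau)J=2\tau$. ∎

## 8 Discussion

We have measured how far the batch observation of [9] can be weakened. For batch sizes between $1/b$ and $1/b^2$, half of the optimal expected F1 can be secured from a small sample or from knowledge of the distribution. The other half must be bought by reading the batch, and a fraction $\varepsilon$ of the batch buys a guarantee of exactly $1/(2-\varepsilon)$ in the limit.

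The losses are relative, and the hard batches have small optimal F1, as the rare labels of the case study do. The read budget applies to each prediction, so a system that scans the whole batch once and broadcasts a threshold escapes the bound. We have not determined the limit of $\rho$ when $q$ is comparable to $1/b$, or when $n$ is of order $1/b^2$ or larger. We also leave open whether $k$ machines holding disjoint random parts of the batch can attain the bound $k/(2k-1)$ without a shared sample.
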